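# Bayesian Generalization Error When Training and Test Distributions Differ: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian predictor is often tested on a distribution other than the one it was trained on. Yamazaki, Kawanabe, Watanabe, Sugiyama and Müller (2007) obtained an asymptotic expansion and an upper bound for the resulting generalization error. This paper gives simpler, self-contained proofs of both theorems. The expansion is obtained by summing the learning curve, so the increments of the higher order terms never have to be estimated. The bound is obtained from one application of Jensen's inequality. The same step improves its additive constant to the best possible value for each maximum density ratio.

## 1. Introduction

A learning machine is fitted to one set of input-output pairs and evaluated on another. The two sets may differ in the law of the inputs, a situation known as *covariate shift* (Shimodaira, 2000), or in the conditional law of the outputs. In either case, the usual learning curve no longer describes the test error.

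Yamazaki et al. (2007) studied this problem for Bayesian estimation, without assuming a regular model. Their principal theorem expresses the test error through the coefficients of two stochastic complexities, and shows that the constant and $1/n$ terms matter. Their second theorem bounds the test error by means of the error without distribution change. The bound is still cited in work on singular models (Nakamura & Matsugu, 2026), and we know of no proofs of the two theorems other than the original ones.

In this paper, we prove both theorems at full strength. The original proofs are already short, so the saving lies in the number of ingredients. For the expansion, we remove the term-by-term differencing of an asymptotic series. For the bound, we remove an auxiliary convex function and two auxiliary integrals. Apart from Bayes' rule, the proofs need only Jensen's inequality and the fact that averages preserve limits.

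## 2. Bayesian estimation with a single distribution

This section fixes the setting and recalls the background.

### 2.1. Bayesian prediction

Let the training pairs $(X_j,Y_j)$ be independent with density $r_0(y|x)q_0(x)$. Densities refer to fixed $\sigma$-finite measures, so discrete variables are included. For a model $p(y|x,w)$ and a prior probability distribution $\varphi$, put

$$Z_n=\int\prod_{j=1}^n p(Y_j|X_j,w)\,\varphi(dw),\qquad Z_0=1.$$

The posterior is taken to be well defined, that is, $0<Z_n<\infty$ almost surely. The predictive density is

$$\hat p_n(y|x)=\frac1{Z_n}\int p(y|x,w)\prod_{j=1}^n p(Y_j|X_j,w)\,\varphi(dw).\tag{1}$$

For densities $r$ and $p$, the negative part of $\log(r/p)$ is at most $p/r$, whose mean under $r$ is at most one. Hence the expected log-ratios defined below exist in $(-\infty,\infty]$ and may be added.

### 2.2. Stochastic complexity

The average stochastic complexity is

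$$F(n)=E\left[\log\frac{\prod_{j=1}^n r_0(Y_j|X_j)}{Z_n}\right].$$

For analytic models containing the truth, Watanabe (2001) obtained expansions of the form $F(n)=\alpha\log n-(\beta-1)\log\log n+O(1)$. This motivates assumption (A1′) below, but is not used in the proofs.

## 3. The generalization error under distribution change

This section states the results and compares the arguments. The proofs are in the appendices.

### 3.1. Notations

Let $r_1(y|x)q_1(x)$ be the test density. For $i=0,1$, let $E^i$ be the expectation over $n$ training pairs and an independent pair $(X_{n+1},Y_{n+1})$ drawn from $r_iq_i$. Following Yamazaki et al. (2007), define

$$G^i(n)=E^i\left[\log\frac{r_i(Y_{n+1}|X_{n+1})}{\hat p_n(Y_{n+1}|X_{n+1})}\right],$$

$$U^i(n+1)=E^i\left[\log\frac{r_i(Y_{n+1}|X_{n+1})\prod_{j=1}^n r_0(Y_j|X_j)}{Z_{n+1}}\right].\tag{2}$$

Thus $G^1$ is the error under the change, $G^0$ is the ordinary error, and $U^0=F$.

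### 3.2. Expansion of the error

We use two assumptions.

**(A1)** For $i=0,1$, $G^i(n)$ tends to a finite limit $B_i$. Moreover, $n(G^0(n)-B_0)$ has a limit $S_0\in[-\infty,\infty]$.

**(A1′)** For $i=0,1$, there is an expansion in descending order,

$$U^i(n)=\underbrace{a_in+b_i\log n+\cdots}_{T_H^i(n)}+c_i+\frac{d_i}{n}+o\!\left(\frac1n\right).$$

As usual, both expansions are taken in one asymptotic scale. The dots stand for divergent terms, such as $\log\log n$, whose sum is $o(\log n)$.

The original (A1) asks that both errors converge and have asymptotic expansions. The existence of $S_0$ is all that we keep of the second requirement (see Section 3.4.1).

**Lemma 1** *For $i=0,1$ and $n\ge0$,*

$$U^i(n+1)=G^0(0)+\cdots+G^0(n-1)+G^i(n).\tag{3}$$

Only the last summand depends on $i$. Averaging Eq. (3) identifies $a_0$ and $b_0$, and subtracting its two cases gives the rest of the theorem.

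**Theorem 1** (Yamazaki et al., 2007) *If (A1) and (A1′) hold, then $T_H^1=T_H^0$ and*

$$G^1(n)=a_0+(c_1-c_0)+\frac{b_0+(d_1-d_0)}{n}+o\!\left(\frac1n\right).$$

Yamazaki et al. remark that (A1′) is inessential. Our proof gives this remark a precise form.

**Corollary 1** *Suppose that every $G^0(k)$ is finite, and that $G^i(n)=B_i+S_i/n+o(1/n)$ with real constants for $i=0,1$. Put $\Delta=U^1-U^0$. Then the limits*

$$a=\lim\frac{U^0(n)}n,\quad b=\lim\frac{U^0(n)-an}{\log n},\quad c=\lim\Delta(n),\quad d=\lim n(\Delta(n)-c)$$

*exist, and $B_1=a+c$, $S_1=b+d$.*

Appendix A proves these three statements.

**Example 1** Let $y\in\{0,1\}$ and $r_0(1|x)=r_1(1|x)=1$. Fix the training input at $\xi_0=1$ and the test input at $\xi_1>0$. Take $p(1|x,w)=e^{-wx}$, with prior density $\frac12e^{-w}(1+(\pi w)^{-1/2})$ on $w>0$. The Laplace transform of the prior is

$$\Phi(t)=\tfrac12\left[(1+t)^{-1}+(1+t)^{-1/2}\right].$$

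Therefore

$$U^0(n)=-\log\Phi(n)=\tfrac12\log n+\log2-n^{-1/2}+O(n^{-1}),$$

$$G^i(n)=\log\frac{\Phi(n)}{\Phi(n+\xi_i)}=\frac{\xi_i}{2n}+O(n^{-3/2}).$$

The term $n^{-1/2}$ violates (A1′). Corollary 1 still applies, with $a=c=0$, $b=1/2$ and $d=(\xi_1-1)/2$.

### 3.3. Upper bound on the error

Here the only assumption is a bounded density ratio.

**(A2)** For some finite $M$, we have $r_1(y|x)q_1(x)\le M\,r_0(y|x)q_0(x)$ almost everywhere.

Integration shows that $M\ge1$. Put

$$D_1=\int r_1q_1\log\frac{r_1}{r_0}\,dxdy,\qquad D_2=\begin{cases}0&\text{if }r_1=r_0,\\1&\text{otherwise.}\end{cases}$$

**Theorem 2** *If (A2) holds, then for every $n$,*

$$G^1(n)\le MG^0(n)+D_1+(M-1)\log\left(1+\frac{D_2}{M-1}\right),\tag{4}$$

*where the last term is read as zero when $M=1$. In particular,*

$$G^1(n)\le MG^0(n)+D_1+D_2.\tag{5}$$

Inequality (5) is Theorem 2 of Yamazaki et al. (2007), stated there asymptotically and under (A1) as well. The proof, in Appendix B, applies to any estimated conditional density in place of $\hat p_n$.

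**Example 2** Fix $M>1$. Take a single input value, $y\in\{0,1\}$, $r_0(1)=1/M$ and $r_1(1)=1$. Use the model $p(1|w)=w$, with the prior concentrated at $\varepsilon\in(0,1)$. Then $D_1=\log M$, $D_2=1$, and

$$G^1(n)=\log\frac1\varepsilon,\qquad MG^0(n)=\log\frac1{M\varepsilon}+(M-1)\log\frac{M-1}{M(1-\varepsilon)}.$$

The two sides of (4) differ by $-(M-1)\log(1-\varepsilon)$, which vanishes as $\varepsilon\to0$. So the last term of (4) cannot be replaced by a smaller function of $M$. Since also $G^0(n)\to\infty$ as $\varepsilon\to0$, the factor $M$ cannot be lowered, whatever additive constant is allowed.

### 3.4. Discussion of the proofs

#### 3.4.1. The expansion

The original proof starts from $G^1(n)=U^1(n+1)-U^0(n)$, which changes the distribution and the sample size together. To extract the coefficient of $1/n$, it needs the terms hidden in the dots of (A1′) to have increments $o(1/n)$. This holds for $\log\log n$, but it does not follow from the size of a term. For example, $\sqrt{\log n}+\sin\log n$ has increments $(\cos\log n)/n+o(1/n)$. A complete version of that argument must therefore specify the hidden terms and estimate their increments.

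Lemma 1 is the summed form of the same identity, and in this form the step disappears. We compare $U^1$ and $U^0$ at the same sample size, and find $a_0$ and $b_0$ by averaging.

No strength is lost through our wording of (A1). It follows from the form $G^i(n)=B_i+S_i/n+o(1/n)$ that Yamazaki et al. attach to their assumption in their Section 3.4. It also follows from convergence of the errors and the increment estimate above, since $G^0(n)=U^0(n+1)-U^0(n)$. In fact, given (A1′), the conclusion of Theorem 1 implies our (A1) by Eq. (8) below, so the assumption cannot be weakened.

#### 3.4.2. The bound

The original proof introduces the function $S(t)=e^{-t}-1+t$ and two integrals $D_3$ and $D_4$. It decomposes $G^1$ with them, bounds each integral separately, and uses a representation of $G^0$ through $S$.

We instead read (A2) as saying that $Mr_0q_0-r_1q_1$ is a multiple of a probability density. Then $G^1-MG^0-D_1$ is the same multiple of the mean of a logarithm, and Jensen's inequality finishes the proof. Replacing Jensen's inequality by $\log t\le t-1$ would give back the original estimate in rearranged form. This explains why the shorter route also has the better constant.

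### 3.5. Related works

The problem, the quantities $G^i$ and $U^i$, Theorem 1 and inequality (5) are due to Yamazaki et al. (2007). For $i=0$, Lemma 1 is the classical chain rule for cumulative Bayesian risk (see Clarke & Barron, 1990). The idea of determining an assumed expansion of the error from that of the stochastic complexity appears in Watanabe (2001).

Writing a distribution as a mixture of a dominated distribution and a remainder is a standard device. Eq. (9) below is closely related to the compensation identity for mixtures (Topsøe, 1979) and to the almost concavity of relative entropy (see Bluhm et al., 2023). Federici et al. (2021, Proposition 1) treat the training and test distributions as two components of a mixture, and obtain a lower bound on the sum of the two errors. Sutter and Renner (2017, Remark 2.4) use two-point distributions similar to those of Example 2 to refute a triangle-type inequality. We have not seen the sharp form (4) stated elsewhere.

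## 4. Conclusions

The expansion of the Bayesian generalization error under distribution change follows from one chain rule, by averaging and subtraction. The upper bound follows from one use of Jensen's inequality. Yamazaki et al. (2007) left the tightness of their bound for future study, and Theorem 2 with Example 2 settles it in the worst case for each $M$. Computing $c_1-c_0$ and $d_1-d_0$ for particular singular models remains a separate problem.

## A. Proof of Lemma 1, Theorem 1 and Corollary 1

*Lemma 1.* By Eq. (1), $\hat p_k(Y_{k+1}|X_{k+1})=Z_{k+1}/Z_k$. Hence

$$Z_{n+1}=\prod_{k=0}^n\hat p_k(Y_{k+1}|X_{k+1}).$$

Substituted into Eq. (2), this splits the logarithm into $n+1$ terms. The term with index $k<n$ involves only training pairs and has mean $G^0(k)$. The last term has mean $G^i(n)$. ∎

*Theorem 1.* We use the Stolz–Cesàro theorem in this form: if real numbers $s_k$ tend to $s\in[-\infty,\infty]$, and positive weights $v_k$ have divergent sum, then $\sum_{k<n}v_ks_k/\sum_{k<n}v_k\to s$.

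Lemma 1 gives $U^0(n)=\sum_{k<n}G^0(k)$, and all summands are finite by (A1′). Average $G^0(k)$ with weights $1$, and average $k(G^0(k)-B_0)$ with weights $1/k$ for $k\ge1$. By (A1),

$$\frac{U^0(n)}n\to B_0,\qquad\frac{U^0(n)-B_0n}{\log n}\to S_0.\tag{6}$$

By (A1′), the first limit is $a_0$, and then the second is $b_0$. Thus

$$G^0(n)=a_0+\frac{b_0}n+o\!\left(\frac1n\right).\tag{7}$$

Subtracting the two cases of Lemma 1 gives

$$G^1(n)-G^0(n)=U^1(n+1)-U^0(n+1).\tag{8}$$

The left side converges, so the expansion of the right side has no divergent leading term. That is, $T_H^1=T_H^0$. The right side is therefore $c_1-c_0+(d_1-d_0)/n+o(1/n)$, and adding Eq. (7) proves the theorem. ∎

*Corollary 1.* Eqs. (6) and (8) used (A1′) only for the finiteness of $G^0(k)$, which is now assumed. They give $a=B_0$, $b=S_0$, $c=B_1-B_0$ and $d=S_1-S_0$. ∎

## B. Proof of Theorem 2

If $M=1$, the two joint densities agree and the claim is trivial. It is also trivial if $G^0(n)=\infty$. Otherwise, put

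$$h=Mr_0q_0-r_1q_1\ge0,\qquad\int h\,dxdy=M-1.$$

Let $\langle\cdot\rangle$ be the mean over the training sample and an independent pair with density $h/(M-1)$. The function $\log(\hat p_n/r_0)$ is integrable under $E^0$, and both $h$ and $r_1q_1$ are at most $Mr_0q_0$. So we may substitute $r_1q_1=Mr_0q_0-h$ in $G^1(n)=D_1+E^1[\log(r_0/\hat p_n)]$ to get

$$G^1(n)=MG^0(n)+D_1+(M-1)\left\langle\log\frac{\hat p_n}{r_0}\right\rangle.\tag{9}$$

Where $r_0>0$, we have $h/r_0\le Mq_0-(1-D_2)q_1$, with equality if $D_2=0$. The right side is a nonnegative function of $x$ alone, with integral $M-1+D_2$. Since $\int\hat p_n\,dy=1$, Jensen's inequality gives

$$\left\langle\log\frac{\hat p_n}{r_0}\right\rangle\le\log\left\langle\frac{\hat p_n}{r_0}\right\rangle\le\log\frac{M-1+D_2}{M-1}.$$

This proves (4), and (5) follows from $\log(1+u)\le u$. ∎
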